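# Extending Bayesian Networks by Few Arcs: A Parameterized Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of adding at most $k$ arcs to a given Bayesian network so that its score increases as much as possible. When the given network has no arcs, this takes $2^{O(k)}\cdot|I|^{O(1)}$ time, where $|I|$ is the input size [Grüttemeier & Komusiewicz, JAIR 2022]. We determine how far this result extends when the skeleton of the given network comes from a class $\Pi$ that is closed under topological minors. Under the Exponential Time Hypothesis there are three cases. If $\Pi$ excludes a path, the same running time can be achieved. If $\Pi$ contains all paths but excludes some ladder with subdivided rungs, the best possible running time is $f(k)\cdot|I|^{\Theta(\log k)}$, and there is a fixed-parameter approximation scheme. This case includes polytrees and outerplanar networks. For every other $\Pi$, there is neither an $f(k)\cdot|I|^{o(k/\log k)}$-time algorithm nor a constant-factor fixed-parameter approximation.

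## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of random variables. In Bayesian Network Structure Learning (BNSL), each variable comes with a list of scored parent sets, and one looks for a DAG of maximum total score. Often part of the network is already fixed, for instance by an expert or by the earlier decisions of a search algorithm. One then wants to know how much a few further arcs can contribute.

Grüttemeier and Komusiewicz (2022) proposed this extension problem as a source of bounds for branch-and-bound algorithms. They asked whether their positive results carry over to it. We answer this question for their algorithm for a bounded number of arcs. The answer depends on the *skeleton* of the given network, that is, on its underlying undirected graph.

**Known Results.** BNSL is NP-hard (Chickering, 1996). Using color coding, Grüttemeier and Komusiewicz (2022) find an optimal network with at most $k$ arcs in $2^{O(k)}\cdot|I|^{O(1)}$ time. This solves the extension problem when the given network has no arcs.

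The closest work on modifying a given network is by Ordyniak and Szeider (2013). They ask whether *some* improvement can be reached with $k$ arc changes. They show W[1]-hardness when reversals, or both additions and deletions, are allowed. With additions alone their question is easy, since it suffices to look at one vertex at a time. We ask for the *best* improvement, where additions at different vertices interact. Parameterized local search has also been studied on topological orderings (Grüttemeier, Komusiewicz, & Morawietz, 2021a).

**Our Results.** The *subdivided ladder* $L_h$ consists of two paths $(a_1,\dots,a_h)$ and $(b_1,\dots,b_h)$ and, for each $i$, a further vertex $c_i$ adjacent to $a_i$ and $b_i$. We show that paths and subdivided ladders split the classes closed under topological minors into three cases. Table 1 gives an overview.

*Table 1: Adding at most $k$ arcs to a network whose skeleton lies in a class $\Pi$ closed under topological minors. Here $p$ is the largest number of new parents that one vertex can receive. The lower bounds assume the Exponential Time Hypothesis (ETH).*

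| Class $\Pi$ | Examples | Exact solution | Constant $p$ | FPT approximation |
|---|---|---|---|---|
| Excludes a path | Bounded vertex cover or dissociation number | $2^{O(k)}\lvert I\rvert^{O(1)}$ (Thm 2) | FPT | Exact |
| Contains all paths, excludes some $L_h$ | Forests, outerplanar graphs | $f(k)\lvert I\rvert^{\Theta(\log k)}$ (Thms 3, 10) | FPT (Thm 10) | $1-\varepsilon$ (Thm 7) |
| Contains all $L_h$ | Treewidth two, planar graphs | No $f(k)\lvert I\rvert^{o(k/\log k)}$ (Thm 12) | Same bound for $p=8$ | No constant factor (Thm 12) |

Our main result is the middle row. The problem is W[1]-hard already when the given network is a disjoint union of directed paths. Our reduction needs an exponential blow-up of the parameter, so it only yields a logarithmic lower bound on the exponent. We show that this bound is tight throughout the middle row.

The matching algorithm has two ingredients. The first is structural: without a large subdivided ladder, every set of vertices can be represented, with respect to reachability, by a bounded number of its members. This solves the problem once we have a good enough estimate of the gain at each modified vertex. The second is an exchange argument, which derives all these estimates from $O(\log k)$ numbers of the input.

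Several of our tools have precedents.

- Representative families were applied to polytree learning by Grüttemeier, Komusiewicz, and Morawietz (2021b).
- Helly-type bounds like Proposition 5 underlie the algorithms of Fabiański, Pilipczuk, Siebertz, and Toruńczyk (2019).
- Two oppositely directed chains, as in Section 5, occur in the planar posets of Kelly (1981).
- Huynh, Joret, Micek, Seweryn, and Wollan (2022) bound the dimension of posets whose cover graphs exclude an ordinary ladder as a minor. Our obstruction is different, since ordinary ladders are outerplanar and belong to the middle row.
- Exchanging two subsets of equal sum is the argument of Eisenbrand and Shmonin (2006) for sparse solutions of integer programs.

## 2. Preliminaries

### 2.1 Notation

Let $[m]:=\{1,\dots,m\}$. Logarithms have base 2. For a DAG $D=(N,A)$, we denote the parent set of $v$ by $P^A_v$ and the skeleton by $\mathcal S(D)$. We write $u\leadsto v$, and say that $u$ *reaches* $v$, if $D$ has a directed path from $u$ to $v$, possibly of length zero. For a set $U$, we write $u\leadsto U$ if $u$ reaches some vertex of $U$. Reachability always refers to the given network, before arcs are added.

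A graph is a *topological minor* of $G$ if one of its subdivisions is a subgraph of $G$. Every minor-closed class is closed under topological minors. Since $L_h$ has maximum degree at most three, it is a minor of $G$ if and only if it is a topological minor of $G$. The graph $L_h$ is planar and has treewidth at most two. The graph $L_3$ is a subdivision of $K_{2,3}$, so it is not outerplanar.

### 2.2 Extending a Bayesian Network

**Problem Definition.** Local scores are functions $f_v:2^{N\setminus\{v\}}\to\mathbb N_0$ for $v\in N$. The *gain* of a set $B$ of new arcs is $\sum_{v\in N}\big(f_v(P_v^{A\cup B})-f_v(P_v^A)\big)$.

> **$\Pi$-Extension BNSL**
>
> **Input:** A DAG $D=(N,A)$ with $\mathcal S(D)\in\Pi$, local scores, and integers $t,k\in\mathbb N_0$.
>
> **Question:** Is there a set $B$ of at most $k$ new arcs with gain at least $t$ such that $(N,A\cup B)$ is a DAG?

Only the given network has to lie in $\Pi$. Our exact algorithms compute the maximum gain. A *$\rho$-approximation* achieves at least $\rho$ times the maximum gain.

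**Input Representation.** As in the work of Grüttemeier and Komusiewicz (2022), the input lists the non-zero local scores, with numbers in binary.

An *entry* is a pair $e=(v,P)$ with $P\cap P_v^A=\emptyset$, $1\le|P|\le k$, $v\not\leadsto P$, and
$$g(e):=f_v(P^A_v\cup P)-f_v(P_v^A)>0 .$$
It stands for adding all arcs from $P$ to $v$. We call $v$ its *head*, $|P|$ its *size*, and $g(e)$ its *gain*, and we set $F(e):=P\cup\{v\}$. Let $p\le k$ be the largest size of an entry.

There are at most $|I|$ entries, and they can be listed in polynomial time. Instances without entries are trivial. In reductions we specify only the entries and set all other local scores to 0.

**Basic Observations.** If the score of a vertex does not increase, its new incoming arcs can be dropped. We therefore define a *solution* as a set of entries with distinct heads and total size at most $k$ whose arcs keep $D$ acyclic. Trying all such sets takes $|I|^{k+O(1)}$ time.

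Consider a sequence of entries $e_1,\dots,e_r$ with $e_i=(v_i,P_i)$.

- It is *valid* if its heads are distinct and $v_i\not\leadsto P_j$ for all $i<j$.
- It is *strict* if $v_i\not\leadsto F(e_j)$ for all $i<j$.

Strict sequences are valid, and so are subsequences of valid sequences.

**Lemma 1.** *Every solution can be ordered into a strict sequence. Every valid sequence of total size at most $k$ is a solution.*

*Proof.* Order the entries of a solution so that their heads follow a reversed topological ordering of the extended DAG. If $v_i\leadsto F(e_j)$ with $i\ne j$, then $v_i$ is an ancestor of $v_j$ in that DAG, and hence $i>j$.

Now suppose that a valid sequence creates a directed cycle. The cycle contains a new arc. If a new arc into $v_i$ is followed, as the next new arc on the cycle, by an arc into $v_j$, then $v_i\leadsto P_j$, and hence $j<i$. The indices cannot decrease all the way around the cycle. $\square$

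### 2.3 Parameterized Complexity

We refer to Cygan et al. (2015) for FPT, W[1], ETH, and treewidth. Throughout, $f$ denotes a computable function. In algorithms for a class $\Pi$, both $f$ and the hidden constants may depend on $\Pi$.

An instance of 2-CSP has $\ell$ variables with domains contained in $[M]$, and constraints on pairs of distinct variables. We use the following lower bounds.

- **(L1)** Finding a clique of size $\ell$ in an $M$-vertex graph is W[1]-hard. Under ETH it has no $f(\ell)\cdot M^{o(\ell)}$-time algorithm (Chen, Huang, Kanj, & Xia, 2006; Cygan et al., 2015).
- **(L2)** Under ETH, 2-CSP with $c$ constraints has no $f(c)\cdot M^{o(c/\log c)}$-time algorithm (Marx, 2010).
- **(L3)** Under ETH, there is an $\varepsilon_0>0$ such that no $f(\ell)\cdot M^{O(1)}$-time algorithm distinguishes satisfiable 2-CSP instances from those in which every assignment violates at least an $\varepsilon_0$-fraction of the constraints (Guruswami, Lin, Ren, Sun, & Wu, 2024).

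## 3. Extending Networks without Long Paths

In this section we show that, for classes closed under subgraphs, the problem is FPT if a path is excluded and W[1]-hard otherwise.

### 3.1 An FPT Algorithm

We use weighted representative families (Fomin, Lokshtanov, Panolan, & Saurabh, 2016). Let $\mathcal X$ be a family of weighted $a$-element sets, and let $b\in\mathbb N$. In $2^{O(a+b)}$ times polynomial time, one can compute a subfamily of at most $\binom{a+b}{a}$ sets with the following property. Whenever $X\in\mathcal X$ is disjoint from a set $Y$ with $|Y|\le b$, some set of the subfamily is disjoint from $Y$ and weighs at least as much as $X$.

**Theorem 2.** *If $\mathcal S(D)$ has no path on more than $h$ vertices, then an optimal solution can be computed in $2^{O(hk)}\cdot|I|^{O(1)}$ time.*

*Proof.* We first express reachability by small 2-hop labels in the sense of Cohen, Halperin, Kaplan, and Zwick (2003). Take a depth-first search forest of $\mathcal S(D)$. Let $T(v)$ be the set of the at most $h$ vertices on the forest path from $v$ to its root. Define
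$$\mathrm{Out}(v):=\{z\in T(v)\mid v\leadsto z\},\qquad \mathrm{In}(v):=\{z\in T(v)\mid z\leadsto v\}.$$
Every path in $\mathcal S(D)$ contains a vertex that lies in $T(v)$ for all vertices $v$ of the path. Thus $v\leadsto u$ if and only if $\mathrm{Out}(v)\cap\mathrm{In}(u)\neq\emptyset$.

For a strict sequence $\sigma$ of total size at most $k$, let $X(\sigma)$ be the union of the sets $\mathrm{In}(u)$ over all $u\in F(e)$ and all $e$ in $\sigma$. Then $|X(\sigma)|\le 2hk$. Putting an entry with head $v$ in front of $\sigma$ gives a strict sequence if and only if $\mathrm{Out}(v)\cap X(\sigma)=\emptyset$.

*Algorithm.* For $j=0,\dots,k$ we compute a set $\mathcal T_j$ of strict sequences of total size $j$. The set $\mathcal T_0$ contains only the empty sequence.

For $j>0$, form all strict sequences that consist of an entry of some size $s\le j$ followed by a member of $\mathcal T_{j-s}$. Among sequences with the same set $X(\sigma)$, keep one of largest gain. Group the remaining sequences by $|X(\sigma)|$. In each group keep a representative subfamily for $b=hk$, with the gains as weights. In the end, return the best stored sequence.

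*Running Time.* Each $\mathcal T_j$ has $2^{O(hk)}$ members, which gives the claimed bound.

*Correctness.* Let $e_1,\dots,e_r$ be an optimal strict sequence, and let $Y_i:=\bigcup_{j<i}\mathrm{Out}(v_j)$. We claim that for each $i\in[r+1]$ some stored sequence $\sigma$ has the total size of $e_i,\dots,e_r$, has at least their gain, and satisfies $X(\sigma)\cap Y_i=\emptyset$.

This is clear for $i=r+1$. Given such a $\sigma$ for $i>1$, the sequence $e_{i-1}\sigma$ is strict, and $X(e_{i-1}\sigma)$ is disjoint from $Y_{i-1}$. Since $|Y_{i-1}|\le hk$, a sequence as required for $i-1$ is kept. The case $i=1$ proves the theorem. $\square$

### 3.2 W[1]-hardness for Disjoint Paths

**Theorem 3.** *The extension problem is W[1]-hard for $k$ even when $D$ is a disjoint union of directed paths. Under ETH, this case has no $f(k)\cdot|I|^{o(\log k)}$-time algorithm.*

*Proof.* We reduce from the problem of finding a clique of size $\ell\ge2$ in a graph $G=([M],E)$.

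*Construction.* Set
$$m:=\binom\ell2,\qquad W:=2Mm+1,\qquad s_i:=\ell2^\ell+2^{i-1}\quad(i\in[\ell]).$$
For each $i\in[\ell]$, the network $D$ has a directed path $(x_{i,0},\dots,x_{i,M})$. One further directed path first visits $m$ vertices $c_{ij}$, where $1\le i<j\le\ell$, and then $y_1,\dots,y_{s_\ell}$. There are two kinds of entries.

- For $i\in[\ell]$ and $a\in[M]$, the *vertex entry* $(x_{i,a},\{y_1,\dots,y_{s_i}\})$ has gain $Ws_i-(\ell-1)a$.
- For $i<j$ and each ordered pair $(a,b)$ with $\{a,b\}\in E$, the *edge entry* $(c_{ij},\{x_{i,a-1},x_{j,b-1}\})$ has gain $3W+a+b$.

Finally, set $k:=2m+\sum_i s_i$ and $t:=W(k+m)$.

*Intuition.* A vertex entry cuts a path at some position, and edge entries may only use vertices before the cut. Vertex entries prefer early cuts and edge entries prefer late ones. The two preferences cancel exactly when all choices agree. The sizes $s_i$ force one cut per path.

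*Correctness.* $(\Rightarrow)$ Let $a_1,\dots,a_\ell$ form a clique. Take the vertex entries with heads $x_{i,a_i}$ and the edge entries for the pairs $(a_i,a_j)$. They have total size $k$ and gain $t$. A topological ordering lists all $x_{i,a}$ with $a<a_i$, then the further path, and then all $x_{i,a}$ with $a\ge a_i$.

$(\Leftarrow)$ Consider a solution of gain at least $t$ with $\alpha\le k$ arcs and $\beta\le m$ edge entries. Its gain is $W(\alpha+\beta)+\xi$, where $\xi$ is the sum of the terms $a+b$ and $-(\ell-1)a$. Since $\xi\le 2Mm<W$, we get $\alpha=k$, $\beta=m$, and $\xi\ge0$.

Let $n_i$ be the number of chosen vertex entries on the $i$th path. Then
$$\sum_i n_is_i=\sum_i s_i=\ell^22^\ell+2^\ell-1 .$$
More than $\ell$ vertex entries exceed this sum, and fewer than $\ell$ contribute less than $\ell^22^\ell$. Hence $\sum_i n_i=\ell$ and $\sum_i n_i2^{i-1}=2^\ell-1$. Merging equal terms shows that a representation of $2^\ell-1$ by powers of two with a repeated term has more than $\ell$ terms. Thus $n_i=1$ for all $i$. Let $x_{i,a_i}$ be the chosen heads.

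Suppose that the entry at $c_{ij}$ belongs to the pair $(a,b)$. If $a>a_i$, there is a cycle
$$y_1\to x_{i,a_i}\leadsto x_{i,a-1}\to c_{ij}\leadsto y_1 .$$
So $a\le a_i$, and likewise $b\le a_j$. Now $\xi$ is the sum of $(a-a_i)+(b-a_j)$ over all $i<j$. Since $\xi\geq0$, all these differences vanish. Therefore $\{a_i,a_j\}\in E$ for all $i<j$.

*Running Time.* The construction takes $2^{O(\ell)}M^{O(1)}$ time, and $\log k=\Theta(\ell)$. Both statements now follow from (L1). $\square$

## 4. Extending Networks without Large Subdivided Ladders

In this section we fix $h$ and assume that $\mathcal S(D)$ has no $L_h$-minor. Section 4.1 proves the structural bound. Section 4.2 turns it into a search procedure, and Section 4.3 uses this procedure to match the lower bound of Theorem 3.

### 4.1 Co-Matchings

**Definition 4.** A *$q$-co-matching of order $m$* consists of vertices $v_1,\dots,v_m$ and vertex sets $U_1,\dots,U_m$ of size at most $q$ such that $v_i\leadsto U_j$ if and only if $i\ne j$.

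The vertices $v_i$ of a co-matching are distinct, and every subset of the indices gives a co-matching again.

**Proposition 5.** *For every $h$ there is a computable function $\mu$ such that, in a DAG whose skeleton has no $L_h$-minor, every $q$-co-matching has order at most $\mu(q)$.*

*Proof.* Graphs that exclude a fixed planar graph as a minor have bounded treewidth (Robertson & Seymour, 1986). So $G:=\mathcal S(D)$ has a tree decomposition whose bags have size at most $w$, where $w$ depends only on $h$. Set $m:=2w(h+4)$.

Consider a $q$-co-matching and number the vertices within each $U_j$. For $i\neq j$, fix a directed path $Q_{i,j}$ from $v_i$ to a vertex of $U_j$. We define two colorings.

- A pair $i<j$ is colored by the number of the last vertex of $Q_{i,j}$ in $U_j$ and the number of the last vertex of $Q_{j,i}$ in $U_i$.
- A quadruple $i<i'<j<j'$ is colored by whether $Q_{i,j}$ meets $Q_{i',j'}$ and whether $Q_{j,i}$ meets $Q_{j',i'}$.

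By Ramsey's theorem there is a computable $\mu(q)$ such that any co-matching of larger order has $m$ indices on which both colorings are constant. Suppose that such indices exist, and rename them $1,\dots,m$ in their order. We construct an $L_h$-minor. Note that the situation is symmetric under reversing the order of the indices.

**Claim 1.** *The paths $Q_{i,j}$ and $Q_{i',j'}$ meet whenever $i<i'<j<j'$.*

*Proof.* It suffices to find one such quadruple whose paths meet. Let $r:=4w$, and consider the paths $Q_{i,j}$ with $i\le r<j\le 2r$. There is a set $X$ of at most $w$ vertices such that each component of $G-X$ contains at most $r/2$ of the vertices $v_1,\dots,v_r$ (Cygan et al., 2015, Lemma 7.19).

For fixed $j$, the $r$ paths $Q_{i,j}$ end in the same vertex, so at least $r/2$ of them meet $X$. Hence some vertex of $X$ lies on at least $r^2/(2w)=2r$ of the paths. The difference $j-i$ takes only $2r-1$ values. So two paths $Q_{i,j}$ and $Q_{i',j'}$ through this vertex satisfy $i<i'$ and $j-i=j'-i'$. This gives $i<i'<j<j'$. $\Diamond$

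Call a vertex $y$ *ascending* if $v_i\leadsto y\leadsto U_j$ for some $i<j$, and *descending* if this holds for some $i>j$.

**Claim 2.** *There is a directed path $Z$ that visits distinct vertices $z_3,\dots,z_{m-1}$ in this order, where $v_{i-1}\leadsto z_i\leadsto U_i$ for each $i$. Every vertex of $Z$ is ascending and not descending.*

*Proof.* By Claim 1, we can choose $z_i$ on both $Q_{i-2,i}$ and $Q_{i-1,i+1}$. Then $z_i$ is reached from $v_{i-2}$ and $v_{i-1}$, and it reaches $U_i$ and $U_{i+1}$.

Both $z_i$ and $z_{i+1}$ lie on $Q_{i-1,i+1}$. If $z_{i+1}\leadsto z_i$, then $v_i\leadsto z_{i+1}\leadsto z_i\leadsto U_i$, which is impossible. So $z_i$ comes strictly before $z_{i+1}$ on this path. Since $D$ is acyclic, the subpaths between consecutive vertices $z_i$ concatenate to a path $Z$.

Let $y$ lie on the part of $Z$ from $z_c$ to $z_{c+1}$. Then $y$ is reached from every $v_j$ with $j<c$, and it reaches every $U_i$ with $i>c$. In particular, $y$ is ascending. Now suppose $v_i\leadsto y\leadsto U_j$. From $v_i\not\leadsto U_i$ we get $i\le c$, and from $v_j\not\leadsto U_j$ we get $j\ge c$. Hence $y$ is not descending. $\Diamond$

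By symmetry, there is a directed path $Z'$ through $z'_{m-2},\dots,z'_2$ with $v_{i+1}\leadsto z'_i\leadsto U_i$, whose vertices are descending and not ascending. Thus $Z$ and $Z'$ are disjoint. They will be the two sides of the ladder.

We next build the rungs. Let $3\le i\le m-2$. Take a directed path from $v_i$ to $z_{i+1}$, and let $R_i$ be its part up to the first vertex $a_i$ on $Z$. Define $R'_i$ and $b_i$ in the same way from $z'_{i-1}$ and $Z'$.

All vertices of $R_i$ are ascending, so $R_i$ avoids $Z'$. Likewise, $R'_i$ avoids $Z$. Therefore
$$C_i:=\big(V(R_i)\cup V(R'_i)\big)\setminus\{a_i,b_i\}$$
contains $v_i$, is connected in $G$, avoids $Z$ and $Z'$, and is adjacent to $a_i$ and $b_i$.

The vertex $a_i$ lies strictly after $z_i$ on $Z$, because $v_i\not\leadsto U_i$. It does not lie after $z_{i+1}$, because $D$ is acyclic. So the vertices $a_i$ are distinct and occur on $Z$ in increasing order of $i$. Symmetrically, the vertices $b_i$ are distinct and occur on $Z'$ in decreasing order of $i$.

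It remains to select disjoint rungs. For $i<j$, every vertex of $R_i$ reaches $U_j$, and every vertex of $R_j$ is reached from $v_j$. Hence the paths $R_i$ are pairwise disjoint. The same holds for the paths $R'_i$, so each vertex belongs to at most two sets $C_i$.

Replace each bag of the tree decomposition by the indices of the sets $C_i$ that meet it. This gives a tree decomposition of the intersection graph of the sets $C_i$ with bags of size at most $2w$. That graph is therefore $2w$-colorable. Since $m-4\ge 2wh$, some $h$ of the sets $C_i$ are pairwise disjoint. Together with $Z$ and $Z'$ they form an $L_h$-minor, a contradiction. $\square$

### 4.2 Searching with Thresholds

Let $\mu:=\mu(4k)$. A subset $H'\subseteq H$ *represents* a vertex set $H$ if the following holds for every set $U$ of at most $4k$ vertices: if some vertex of $H$ does not reach $U$, then some vertex of $H'$ does not reach $U$.

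**Lemma 6.** *Given $H\subseteq N$, a representing subset of size at most $\mu$ can be computed in $2^{\mu}\cdot|I|^{O(1)}$ time.*

*Proof.* Start with $H':=H$. While $|H'|>\mu$, take any $Y\subseteq H'$ of size $\mu+1$. Call $v\in Y$ *needed* if some set of at most $4k$ vertices is reached by every vertex of $Y\setminus\{v\}$ but not by $v$. By Proposition 5, some $v\in Y$ is not needed. After deleting it, $H'$ still represents $H$.

A vertex $v$ is needed if and only if $Y\setminus\{v\}$ can be covered by at most $4k$ of the sets $\{y\in Y\mid y\leadsto u\}$ with $v\not\leadsto u$. This can be tested by dynamic programming over the subsets of $Y$. $\square$

**The procedure Search.** The procedure receives sizes $s_1,\dots,s_r\geq1$ with sum at most $k$, and thresholds $\tau_1,\dots,\tau_r$. It builds sequences from left to right.

Suppose that $e_1,\dots,e_{j-1}$ have been chosen. An entry $e$ *fits* after them if it has size $s_j$ and none of their heads reaches $F(e)$. The procedure continues as follows.

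1. Let $H$ be the set of heads of the fitting entries with gain at least $\tau_j$.
2. Compute a representing subset $H'\subseteq H$ by Lemma 6.
3. For each $v\in H'$, open a branch in which $e_j$ is a fitting entry with head $v$ of largest gain.

Search outputs all sequences that reach length $r$. They are strict, so they are solutions. There are at most $\mu^k$ branches, and the running time is $f(k)\cdot|I|^{O(1)}$.

Coarse thresholds already give an approximation scheme.

**Theorem 7.** *For every fixed $h$, if $\mathcal S(D)$ has no $L_h$-minor, then a $(1-\varepsilon)$-approximation can be computed in $f(k)\cdot\varepsilon^{-k}\cdot|I|^{O(1)}$ time for every $\varepsilon\in(0,1)$.*

*Proof.* *Algorithm.* Let $g^*$ be the largest gain of an entry. Run Search for all size vectors and all thresholds in $[0,g^*]$ that are multiples of $\varepsilon g^*/k$. Return the best output. There are at most $2^k(k/\varepsilon+1)^k$ runs.

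*Correctness.* Take an optimal strict sequence $e_1,\dots,e_r$. Consider the run with its sizes and with its gains rounded down as thresholds. We turn the sequence into an output of this run, keeping it strict and keeping every gain at least its threshold.

Suppose that $e_1,\dots,e_{j-1}$ is already a branch. The head $v_j$ lies in $H$ and does not reach $U:=\bigcup_{i>j}F(e_i)$. Since $|U|\le2k$, some $v\in H'$ does not reach $U$. Replace $e_j$ by the entry that Search chooses for $v$. This preserves both properties.

The resulting output loses at most $r\varepsilon g^*/k\le\varepsilon g^*$. A single entry is a solution, so $g^*$ is at most the optimum. $\square$

### 4.3 An Exact Algorithm with Logarithmic Exponent

Guessing every threshold exactly would cost a factor of $|I|^k$. We show that it suffices to guess $O(\log (p+1))$ gains.

We first make all gains distinct. If there are $m$ entries, replace the gain $g$ of the $i$th entry by $(km+1)g+i$. A solution has at most $k$ entries, so an optimal solution for the new gains is also optimal for the old ones.

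For the analysis, fix an optimal strict sequence $e_1,\dots,e_r$, where $e_j=(v_j,P_j)$ has size $s_j$ and gain $g_j$. For $j=r,r-1,\dots,1$, we define a set $U_j$ and an entry $e'_j$. Set
$$U_j:=P_j\cup\bigcup_{i>j}\big(F(e_i)\cup F(e'_i)\big).$$
A *substitute for $e_j$* is an entry of size $s_j$ that fits after $e_1,\dots,e_{j-1}$ and whose head differs from $v_j$ and does not reach $U_j$. Let $e'_j$ be the substitute of largest gain, and let $g'_j$ be its gain. If there is no substitute, we omit $e'_j$ everywhere and set $g'_j:=0$.

We have $|U_j|\le\sum_i 2(s_i+1)\le4k$. Moreover $v_j\not\leadsto U_j$, since for $i>j$ both $e_i$ and $e'_i$ fit after $e_1,\dots,e_{i-1}$. For $J\subseteq[r]$, we write $s(J)$, $g(J)$, and $g'(J)$ for the respective sums over $J$.

**Lemma 8.**

*a) If $g'_j<\tau_j\le g_j$ for all $j$, then Search with the sizes $s_j$ and thresholds $\tau_j$ outputs $e_1,\dots,e_r$.*

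*b) If $J,K\subseteq[r]$ and $s(J)=s(K)$, then $g'(J)\le g(K)$.*

*c) We have $g'_j<g_j$ for all $j$.*

*Proof.* a) Suppose that $e_1,\dots,e_{j-1}$ is a branch. Then $v_j\in H$ and $v_j\not\leadsto U_j$, so some $v\in H'$ does not reach $U_j$. If $v\ne v_j$, the entry chosen for $v$ is a substitute with gain at least $\tau_j>g'_j$, which is impossible. Hence $v_j\in H'$.

Any fitting entry with head $v_j$ can replace $e_j$ without violating strictness. By optimality and distinctness of the gains, Search therefore chooses $e_j$ for $v_j$.

b) Consider the sequence $e'_1,e_1,e'_2,e_2,\dots,e'_r,e_r$. The heads of $e'_j$ and $e_j$ are distinct, and neither reaches $U_j$. The set $U_j$ contains $P_j$ as well as the heads and parent sets of all entries after $e_j$. So the sequence is valid.

By Lemma 1, the entries $e_j$ with $j\notin K$ together with the entries $e'_j$ with $j\in J$ form a solution. Its gain is the optimum plus $g'(J)-g(K)$, which proves b).

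c) Apply b) to $J=K=\{j\}$, and use that gains are positive and distinct. $\square$

By Lemma 8 a), we need one number from each interval $(g'_j,g_j]$. The next lemma locates the longer intervals with the help of a few shorter ones. Set $\lambda:=2\lfloor\log(p^2+1)\rfloor$.

**Lemma 9.** *There are at most $\lambda$ entries such that every interval $(g'_j,g_j]$ contains a linear combination of their gains with integer coefficients of absolute value at most $k+2$.*

*Proof.* Let $d_j:=g_j-g'_j>0$. Start with $S:=\emptyset$, and go through the indices in nondecreasing order of $d_j$. Add $j$ to $S$ if the subsets of $S\cup\{j\}$ have pairwise distinct total sizes.

The sizes in $S$ are distinct, so $|S|\le p$. The $2^{|S|}$ subset sums are distinct numbers in $\{0,\dots,p^2\}$, so $2|S|\le\lambda$. We choose the entries $e_i$ and $e'_i$ with $i\in S$. For $j\in S$, the number $g_j$ is as required.

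Let $j\notin S$. When $j$ was rejected, two different subsets had equal total size. After removing their intersection, exactly one of them contains $j$. So there are disjoint sets $J,K\subseteq S$ with
$$s_j+s(J)=s(K)\qquad\text{and}\qquad d_i\le d_j\ \text{ for all } i\in J\cup K .$$
Since $s_j\geq1$, the set $K$ is not empty. Put
$$x:=g(K)-g(J),\qquad \gamma:=\max_{i\in J\cup K}d_i\le d_j .$$
Applying Lemma 8 b) to $J\cup\{j\}$ and $K$ in both directions gives
$$g'_j\le g(K)-g'(J)\le x+k\gamma,\qquad g_j\ge g'(K)-g(J)\ge x-k\gamma .$$

Let $c$ be the smallest integer with $c\ge-k$ and $x+c\gamma>g'_j$. The first inequality gives $c\le k+1$. If $c=-k$, the second inequality gives $x+c\gamma\le g_j$. Otherwise, minimality gives $x+c\gamma\le g'_j+\gamma\le g_j$.

Thus $x+c\gamma\in(g'_j,g_j]$. Since $\gamma=g_i-g'_i$ for some $i\in S$, this number has the required form. $\square$

**Theorem 10.** *For every fixed $h$, if $\mathcal S(D)$ has no $L_h$-minor, then an optimal solution can be computed in $f(k)\cdot|I|^{4\log p+O(1)}$ time. In particular, the time is $f(k)\cdot|I|^{O(\log k)}$, and the problem is FPT for constant $p$.*

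*Proof.* *Algorithm.* Make the gains distinct. Try every $\lambda$-tuple of entries and every size vector $(s_1,\dots,s_r)$ with sum at most $k$. For each $j$, try as $\tau_j$ every combination of the $\lambda$ gains with coefficients in $\{-k-2,\dots,k+2\}$. Run Search for each choice, and return the best output.

*Running Time.* There are at most $|I|^\lambda\cdot2^k\cdot(2k+5)^{\lambda k}$ runs, and $\lambda\le4\log p+2\le 4\log k+2$.

*Correctness.* All outputs are solutions. By Lemma 9, some run satisfies the condition of Lemma 8 a), and this run outputs an optimal solution. $\square$

## 5. Extending Subdivided Ladders

We now show that both algorithms of Section 4 need the excluded ladder, assuming ETH. The *degree* of a 2-CSP instance is the largest number of variables that share a constraint with one variable. An assignment to a subset of the variables is *consistent* if it satisfies all constraints within that subset.

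**Lemma 11.** *Let $\Delta$ be a constant. Given a 2-CSP instance with $\ell$ variables and degree at most $\Delta$, one can construct in polynomial time an extension instance with $k=(2\Delta+2)\ell$, $p\le2\Delta+2$, and local scores in $\{0,1\}$, such that:*

*a) $\mathcal S(D)$ is a subgraph of a subdivided ladder;*

*b) if the 2-CSP instance is satisfiable, there is a solution of gain $\ell$;*

*c) a solution of gain $r$ yields a consistent assignment to $r$ variables.*

*Proof.* *Construction.* For each variable $i$, take two directed paths $(a_{i,0},\dots,a_{i,M+1})$ and $(b_{i,M+1},\dots,b_{i,0})$. For each $x\in[M]$, add a vertex $c_{i,x}$ with arcs to $a_{i,x}$ and $b_{i,x}$. The skeleton is a subgraph of $L_{\ell(M+2)}$, which proves a).

Let $T_i(x):=\{a_{i,x-1},b_{i,x+1}\}$. For $x,y\in[M]$ we have
$$c_{j,y}\leadsto T_i(x)\iff j=i\text{ and }y\ne x. \tag{1}$$

Let $V_i$ consist of $i$ and the variables that share a constraint with $i$. For each assignment $\alpha$ to $V_i$ that satisfies all constraints involving $i$, add the entry
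$$\Big(c_{i,\alpha(i)},\ \bigcup_{j\in V_i}T_j(\alpha(j))\Big)$$
with gain 1. There are at most $\ell M^{\Delta+1}$ entries.

*Correctness.* For b), restrict a satisfying assignment to each $V_i$ and take the resulting $\ell$ entries. By (1), they form a valid sequence in any order.

For c), order a solution into a valid sequence. Two entries for the same variable would have distinct heads. By (1), each head would then reach the parent set of the other entry. So the solution has at most one entry for each variable $i$. Let $\alpha_i$ be its assignment, and give $i$ the value $\alpha_i(i)$.

Suppose that two such variables $i$ and $j$ share a constraint, and that the entry for $i$ comes first. Then $c_{i,\alpha_i(i)}\not\leadsto T_i(\alpha_j(i))$, so $\alpha_i(i)=\alpha_j(i)$ by (1). Since $\alpha_j$ satisfies the constraint, so do the values given to $i$ and $j$. $\square$

**Theorem 12.** *Assume ETH, and let $\Pi$ contain all subgraphs of subdivided ladders. Then the following hold for $\Pi$-Extension BNSL, even with local scores in $\{0,1\}$.*

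*a) There is no $f(k)\cdot|I|^{o(k/\log k)}$-time algorithm, even when $p\le8$.*

*b) For every constant $\rho>0$, there is no $\rho$-approximation with running time $f(k)\cdot|I|^{O(1)}$.*

*Proof.* a) Take a 2-CSP instance with $c$ constraints. Replace each variable by one copy for each of its constraints, and join the copies by a path of equality constraints. The result has $2c$ variables and degree at most three. Lemma 11 with $t:=2c$ gives an equivalent instance with $k=16c$ and $p\le8$. Now apply (L2).

b) We amplify the gap in (L3) by standard steps. Expander replacement (Papadimitriou & Yannakakis, 1991; Dinur, 2007) lets us assume that each variable occurs in at most $d$ constraints, for an absolute constant $d$. It keeps the domains, uses two variables per original constraint, and reduces $\varepsilon_0$ by a constant factor. We may also assume that each constraint has a satisfying pair of values.

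Consider the following game. A verifier picks a uniformly random constraint and one of its two variables. The first prover receives the constraint and answers with a satisfying pair. The second prover receives the variable and answers with a value. They win if the answers agree. This projection game has value 1 for satisfiable instances and value at most $1-\varepsilon_0/2$ for the no-instances of (L3).

If a projection game has value at most $1-\varepsilon$, then its $u$-fold parallel repetition has value at most $2^{-\Omega(\varepsilon^2u)}$, independently of the alphabet size (Rao, 2011). Fix a constant $u$ for which the value on no-instances is below $\rho$.

Define a new 2-CSP instance. Its $\ell'$ variables are the $u$-tuples of constraints, and their values are the possible answers of the first prover. Whenever two tuples can be paired with the same question to the second prover, we require that they induce the same answer to that question. The degree is at most $(2d)^u$, the domains have size at most $M^{2u}$, and $\ell'$ is bounded by a function of $\ell$.

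If the original instance is satisfiable, then so is the new one. Conversely, a consistent assignment to at least $\rho\ell'$ variables defines strategies that win whenever the first question is an assigned variable. This happens with probability at least $\rho$.

By Lemma 11, the maximum gain is therefore $\ell'$ for satisfiable instances and less than $\rho\ell'$ for no-instances. A $\rho$-approximation distinguishes the two cases, contradicting (L3). $\square$

A class closed under topological minors is closed under subgraphs. If it contains all paths, it thus contains all disjoint unions of paths. If it does not contain $L_h$, none of its graphs has an $L_h$-minor. Theorems 2, 3, 7, 10, and 12 now give the trichotomy.

**Corollary 13.** *Let $\Pi$ be closed under topological minors.*

1. *If $\Pi$ excludes a path, then $\Pi$-Extension BNSL can be solved in $2^{O(k)}\cdot|I|^{O(1)}$ time.*
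2. *If $\Pi$ contains all paths and excludes some $L_h$, then the problem is W[1]-hard, can be solved in $f(k)\cdot|I|^{O(\log k)}$ time, and has a fixed-parameter approximation scheme. Under ETH it has no $f(k)\cdot|I|^{o(\log k)}$-time algorithm.*
3. *If $\Pi$ contains every $L_h$, then under ETH the problem has no $f(k)\cdot|I|^{o(k/\log k)}$-time algorithm and no constant-factor fixed-parameter approximation.*

## 6. Conclusion

We have located the limit of the fixed-parameter tractability of learning $k$ arcs when part of the network is given. For skeleton classes closed under subgraphs, and unless FPT = W[1], it persists exactly when a path is excluded. Beyond this point the problem first becomes only mildly harder: on polytrees and outerplanar networks, the optimal exponent under ETH is logarithmic in $k$.

Three questions remain open. First, the function $f$ in Section 4 comes from Ramsey's theorem, so these algorithms are not practical. Can $f$ be made single-exponential for polytrees? Second, in the third case a logarithmic factor separates our lower bound on the exponent from brute force. This gap is inherited from (L2). Third, one may restrict the moralized graph of the given network instead of its skeleton. Our algorithms still apply, since the skeleton is a subgraph of the moralized graph. Theorem 3 applies as well, since directed paths have no moral edges. The networks of Section 5 do have moral edges, and we do not know which graphs replace the subdivided ladders in that setting.
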